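# A Shapley–Folkman Theorem for Convolutions, with Applications to Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— We prove that the failure of log-concavity does not accumulate under convolution. If each of $N$ densities on $\mathbb R^n$ is within a factor $e^\delta$ of a log-concave function, then their convolution is $Cn\delta$-log-concave, where $C$ is an absolute constant. This replaces the known bound $N\delta$, and its order is optimal. The case $\delta=0$ is Prékopa's theorem, and the limit $\delta\to\infty$ is the functional Shapley–Folkman theorem, up to the constant. We then remove all convexity assumptions. A sum of any number of independent vectors, each ranging over a set of diameter $\Delta$, observed in Gaussian noise of variance $s^2$, has a density that is everywhere within a factor $\exp(5n\Delta^2/s^2)$ of a log-concave function. We deduce that large margins are unlikely for data formed from many independent contributions, even after conditioning on a rare convex event.**

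***Index Terms*— convolution, log-concavity, margin, saddlepoint approximation, Shapley–Folkman theorem**

## I. Introduction

Nearly log-concave distributions satisfy the inequality defining log-concavity up to a factor $e^{-\beta}$. Applegate and Kannan [2] introduced them for sampling. Caramanis and Mannor [1] used their isoperimetry to show that large margins are unlikely, and Balcan and Long [3] studied the learning of halfspaces under them. These results are useful only for moderate $\beta$, so their reach depends on which data have this property.

Measurements are often sums of many independent contributions. The rule recorded in [1] is that the parameters $\beta$ add under convolution. For $N$ contributions it leads to guarantees of size $e^{-N\beta}$. The central limit theorem does not repair this, because log-concavity constrains the density arbitrarily far into the tails, and because the summands may have very different scales.

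We show that the number of summands can be replaced by the dimension. For sets, this phenomenon is the Shapley–Folkman theorem [5]: in a Minkowski sum in $\mathbb R^n$, at most $n$ summands contribute to the nonconvexity at any point. Aubin and Ekeland [6] gave the corresponding statement for minimizing sums of functions. Those theorems need one good decomposition of a point. A convolution integrates over all decompositions, so the volume of the good ones must be controlled as well.

Section II gives the definitions and treats dimension one. Section III proves the main inequality for nearly log-concave summands. Section IV treats arbitrary bounded summands, which may be discrete. There, one Gaussian at the scale of a single summand makes the whole sum nearly log-concave. The proof also bounds the relative error of the saddlepoint approximation, uniformly in the point and in $N$. Section V applies both theorems to margins.

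The exact theory begins with Prékopa [4]; see [7] for a survey, and [8] for the convexifying effect of Minkowski sums. The closest earlier results that we know for summands that are not log-concave concern high convolution powers of one distribution on the line. Odlyzko and Richmond [9] treat finitely supported lattice laws. Grunewald, Otto, Villani and Westdickenberg [10], and Menz and Otto [11], treat smooth bounded perturbations of strongly log-concave laws. The saddlepoint approximation is due to Daniels [12]. Barvinok and Rudelson [13] estimate volumes of polyhedra by a formula of that type, with an error depending only on the number of equations; their summands are exponential, hence log-concave. We know of no earlier bound on the failure of log-concavity that is independent of $N$ for general summands. Other borrowed ideas are credited where they are used.

## II. Two Measures of Near Log-Concavity

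Throughout, $C$ denotes an absolute constant whose value may change, and $D(\cdot\|\cdot)$ is relative entropy.

*Definition 1:* For $f:\mathbb R^n\to[0,\infty)$, let $\rho(f)$ be the least $\delta\ge0$ such that

$$f\Big(\sum_j\lambda_jx_j\Big)\ge e^{-\delta}\prod_jf(x_j)^{\lambda_j}\tag{II.1}$$

for all finite convex combinations. Define $\beta(f)$ in the same way using combinations of two points.

Thus $f$ is $\beta$-log-concave in the sense of [1] exactly when $\beta(f)\le\beta$. Upper bounds on either quantity survive pointwise limits and multiplication by log-concave functions. The following facts are standard; see [14] for (b) and [15] for (d).

*Lemma 1:*

(a) $\rho(f)\le\delta$ if and only if $g\le f\le e^\delta g$ for some log-concave $g$.

(b) $\beta(f)\le\rho(f)\le\lceil\log_2(n+1)\rceil\,\beta(f)$.

(c) If for every $x$ there is a $\theta$ with $\sup_y e^{\langle\theta,y\rangle}f(y)\le e^\delta e^{\langle\theta,x\rangle}f(x)$, then $\rho(f)\le\delta$.

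(d) If $f$ is positive and continuous, and $f(m+x)f(m-x)\le e^\omega f(m)^2$ for all $m,x$, then $\beta(f)\le\omega$.

PROOF. (a) Let $\hat f(x)$ be the supremum of $\prod f(x_j)^{\lambda_j}$ over convex combinations equal to $x$. This function is log-concave, and we may take $g=e^{-\delta}\hat f$. The converse is immediate.

(b) For fixed points $x_j$ and fixed barycenter, maximizing $\sum\lambda_j\log f(x_j)$ is a linear program with $n+1$ equality constraints. So $n+1$ points suffice, and we merge them in pairs in $\lceil\log_2(n+1)\rceil$ rounds.

(c) Apply the hypothesis at the barycenter and take a geometric mean.

(d) Let $d(\lambda)=(1-\lambda)\log f(x)+\lambda\log f(y)-\log f((1-\lambda)x+\lambda y)$. By symmetry we may suppose that its maximum $M$ is attained at $\lambda\le1/2$. Then $2M\le d(0)+d(2\lambda)+\omega\le M+\omega$. □

To use (c), let $\Lambda(\theta)=\log\int e^{\langle\theta,x\rangle}F(x)\,dx$ and define the *tilt* $F^\theta(x)=e^{\langle\theta,x\rangle-\Lambda(\theta)}F(x)$. Tilting commutes with convolution, preserves supports and $\rho$, and translates Gaussians. If $F$ is the density of a bounded vector plus an independent nondegenerate Gaussian, then $\Lambda$ is strongly convex. In that case every $x$ is the mean of exactly one tilt.

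Since the Gaussian maximizes entropy for a given covariance, every probability density satisfies

$$\|g\|_\infty\ge(2\pi e)^{-n/2}(\det\operatorname{Cov}g)^{-1/2}.\tag{II.2}$$

We use the reverse inequality, which is the functional form of the slicing theorem.

*Theorem 1 (Klartag and Lehec [16]):* There is an absolute constant $L$ such that every log-concave probability density on $\mathbb R^n$ satisfies $\|g\|_\infty\le L^n(\det\operatorname{Cov}g)^{-1/2}$.

On the line, the composition formula of total positivity [17] already gives a bound independent of $N$.

*Proposition 1:* A convolution of $\beta$-log-concave densities on $\mathbb R$ is $2\beta$-log-concave.

PROOF. Each factor satisfies

$$f(s-t')f(s'-t)\le e^{2\beta}f(s-t)f(s'-t')\qquad(s<s',\ t<t').$$

We show that convolution preserves this property. Suppose $f$ and $g$ have it. For $u<u'$ put

$$a=f(s-u)f(s'-u'),\qquad b=f(s-u')f(s'-u),$$
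$$c=g(u-t)g(u'-t'),\qquad d=g(u-t')g(u'-t).$$

Then $b\le e^{2\beta}a$ and $d\le e^{2\beta}c$. It follows that $ad+bc\le e^{2\beta}(ac+bd)$. This is clear if $(a-b)(c-d)\ge0$. Otherwise, say $b<a$ and $d>c$, we have $ad\le e^{2\beta}ac$ and $bc\le bd$. Integrating over $u<u'$ gives the property for $f*g$.

Now add a Gaussian factor, apply Lemma 1(d), and let its variance tend to zero. □

## III. The Convolution Inequality

*Theorem 2:* Let $f_1,\dots,f_N$ be probability densities on $\mathbb R^n$ with $\rho(f_i)\le\delta$, and let $F=f_1*\dots*f_N$. Then

$$\beta(F)\le Cn\delta\qquad\text{and}\qquad\rho(F)\le Cn(1+\delta).$$

The order $n\delta$ is optimal. Let $\xi_1,\dots,\xi_n$ be independent with density proportional to $e^{\delta|t|}$ on $[-1,1]$. Let $f_i$ be the density of $\xi_ie_i$ plus a small Gaussian, so that $\rho(f_i)\le\delta$. As the Gaussians vanish, $F$ tends inside the cube to a density proportional to $e^{\delta\|x\|_1}$. Comparing its center with opposite corners gives $\liminf\beta(F)\ge n\delta$.

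To see the connection with [6], take $f_i\propto e^{-kV_i}$, where each $V_i$ is continuous on a convex body and within $\delta$ of its convex envelope. Letting $k\to\infty$ shows that the infimal convolution of the $V_i$ is within $Cn\delta$ of a convex function.

The proof has four steps.

1. We select at most $2n$ summands that keep the covariance from degenerating when others are deleted.
2. We estimate $\|F\|_\infty$ and the value of $F$ at its mean. This is enough for large $\delta$.
3. For even summands we prove a finer comparison, whose error vanishes with $\delta$.
4. We reduce the case of small $\delta$ to even summands.

We may assume $\delta>0$. Until the end of Step 4, the summands indexed by $[N]=\{1,\dots,N\}$ have bounded support, and there is an additional nondegenerate Gaussian summand $f_0$. Given log-concave probability densities $g_1,\dots,g_N$ and $A\subseteq[N]$, let $G_A$ be the convolution of $f_0$ with the $g_i$, $i\in A$. Let $\Gamma_A$ be its covariance. We write $A-i$ for $A\setminus\{i\}$.

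**Step 1:**

*Lemma 2:* There is $J\subseteq[N]$ with $|J|\le2n$ and the following property. Let $A\supseteq J$, and form $A_t$ by keeping $J$ and keeping each element of $A\setminus J$ independently with probability $e^{-t}$. Then

$$\mathbb E(\det\Gamma_{A_t})^{-1/2}\le e^{nt}(\det\Gamma_A)^{-1/2}.$$

PROOF. For $i\in A$ put $\ell_i=\operatorname{tr}(\Gamma_A^{-1}\operatorname{Cov}g_i)$ and $R_i=\det\Gamma_A/\det\Gamma_{A-i}$. Then $\sum_{i\in A}\ell_i\le n$. Also $1/R_i\ge1-\ell_i$, since $\det(I-B)\ge1-\operatorname{tr}B$ for $0\preceq B\preceq I$.

Choose $J$ to maximize $2^{-|J|}\det\Gamma_J$. For $A=J$ we have $R_i\ge2$, and hence $\ell_i\ge1/2$. Thus $|J|\le2n$.

Now let $A\supseteq J$ and $i\in A\setminus J$. Since $\Gamma_{A-i}\succeq\Gamma_J$,

$$R_i=\det(I+\Gamma_{A-i}^{-1}\operatorname{Cov}g_i)\le\det(I+\Gamma_J^{-1}\operatorname{Cov}g_i)\le2.$$

Therefore $\sqrt{R_i}-1\le(R_i-1)/2\le\ell_i$. Realize $A_t$ by deleting elements at rate one. The derivative of $\mathbb E(\det\Gamma_{A_t})^{-1/2}$ is then at most $n$ times its value. □

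**Step 2:** The next lemma takes the place of the linear algebra in the Shapley–Folkman theorem. The number $-\log\kappa_i(z)$ is the large-deviation cost of making the other summands cancel a value $z$ of summand $i$. Infima of this kind are called capacities in the work of Gurvits [18].

*Lemma 3:* Let $X_0,\dots,X_N$ be independent centered vectors in $\mathbb R^n$, with $X_0$ a nondegenerate Gaussian and the others bounded. Put $\Lambda_j(\theta)=\log\mathbb Ee^{\langle\theta,X_j\rangle}$ and

$$\kappa_i(z)=\inf_\theta\exp\Big(\langle\theta,z\rangle+\sum_{j\ne i}\Lambda_j(\theta)\Big)\in[0,1].$$

Then $\sum_{i=1}^N\mathbb E[1-\kappa_i(X_i)]\le68n$.

PROOF. Let $\theta_i^*$ be the unique minimizer for $z=X_i$, and put $d_i=-\langle\theta_i^*,X_i\rangle$. Each $\Lambda_j$ is nonnegative, so $0\le\sum_{j\ne i}\Lambda_j(\theta_i^*)\le d_i$ and $1-\kappa_i(X_i)\le\min(1,d_i)$.

Set $\theta_i=\theta_i^*/\max(1,d_i)$, and consider the random $N\times N$ matrix $M_{ij}=-\langle\theta_i,X_j\rangle$. It has rank at most $n$, and $M_{ii}=\min(1,d_i)$. It suffices to bound $T=\mathbb E\operatorname{tr}M$.

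By convexity, $\sum_{j\ne i}\Lambda_j(\theta_i)\le M_{ii}\le1$. Let $\psi(u)=e^{-u}-1+u$, which is at least $u^2/(2+|u|)$. For $j\ne i$, independence and centering give

$$\mathbb E[\psi(M_{ij})\mid X_i]=e^{\Lambda_j(\theta_i)}-1\le2\Lambda_j(\theta_i).$$

Hence $\mathbb E\sum_{i\ne j}\psi(M_{ij})\le2T$.

Delete row and column $i$ whenever row $i$ contains an entry of modulus greater than $6$. Such an entry has $\psi>4$, so the expected number of deleted indices is at most $T/2$. The remaining matrix $M'$ therefore has $\mathbb E\operatorname{tr}M'\ge T/2$. Its off-diagonal entries satisfy $M_{ij}^2\le8\psi(M_{ij})$, so $\mathbb E\|M'\|_{HS}^2\le17T$.

The rank bound gives $\operatorname{tr}M'\le\sqrt n\,\|M'\|_{HS}$. Thus $T/2\le\sqrt{17nT}$. □

*Lemma 4:* Suppose $\rho(f_i)\le\delta$ for all $i$. If $F=f_0*\dots*f_N$ has mean $m$ and covariance $\Sigma$, then

$$\|F\|_\infty\le\frac{L^ne^{4n\delta}}{\sqrt{\det\Sigma}},\qquad F(m)\ge\frac{(32\pi e)^{-n/2}e^{-137n\delta}}{\sqrt{\det\Sigma}}.$$

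PROOF. Center all summands, so that $m=0$. Choose log-concave probability densities $g_i$ and numbers $p_i\in[e^{-\delta},1]$ with $p_ig_i\le f_i\le e^\delta p_ig_i$. Then $e^{-\delta}g_i\le f_i\le e^\delta g_i$, and consequently $e^{-\delta}\Sigma\preceq\Gamma_{[N]}\preceq e^\delta\Sigma$.

*Upper bound.* For $i\in J$ use $f_i\le e^\delta g_i$. For $i\notin J$ write $f_i$ as a mixture in which $g_i$ has weight $e^{-\delta}$. Convolution with a probability measure does not increase the supremum. Theorem 1 and Lemma 2, with $A=[N]$ and $t=\delta$, give

$$\|F\|_\infty\le e^{2n\delta}\,\mathbb E\|G_{A_\delta}\|_\infty\le L^ne^{3n\delta}(\det\Gamma_{[N]})^{-1/2}.$$

This implies the first assertion.

*Lower bound.* Write $f_i=e^{u_i}p_ig_i$ with $0\le u_i\le\delta$, and put $u_0=0$. For $0\le t\le1$ define $f_i^t=e^{-tu_i}f_i$, $r_i^t=f_i-f_i^t$, and

$$K_A^t(y)=\inf_\theta\ e^{-\langle\theta,y\rangle}\prod_{i\in A\cup\{0\}}\int e^{\langle\theta,z\rangle}f_i^t(z)\,dz.$$

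The Gaussian factor ensures that the minimizer $\theta$ is unique and smooth in $(t,y)$.

Fix $A,t,y$. Let $X_i$ have density proportional to $e^{\langle\theta,z\rangle}f_i^t(z)$, and let $m_i$ be its mean. Minimality says that $\sum_{i\in A\cup\{0\}}m_i=y$. Differentiating at the minimizer gives

$$\partial_tK_A^t(y)=-K_A^t(y)\sum_{i\in A}\mathbb Eu_i(X_i).$$

Let $\kappa_i$ refer to the centered vectors $X_j-m_j$. Translating the variable in the infimum by $\theta$ gives

$$K_{A-i}^t(y-z)=K_A^t(y)\,\frac{e^{\langle\theta,z\rangle}}{\int e^{\langle\theta,w\rangle}f_i^t(w)\,dw}\,\kappa_i(z-m_i).$$

Since $\partial_tr_i^t=u_if_i^t$, these identities and Lemma 3 yield

$$\partial_tK_A^t+\sum_{i\in A}K_{A-i}^t*\partial_tr_i^t=-K_A^t\sum_{i\in A}\mathbb E\big[u_i(X_i)(1-\kappa_i(X_i-m_i))\big]\ge-68n\delta\,K_A^t.\tag{III.3}$$

Let $r_B^t$ be the convolution of the $r_i^t$, $i\in B$, with $r_\emptyset^t$ the unit mass at zero. Define

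$$U(t)=\sum_{A\subseteq[N]}(K_A^t*r_{[N]\setminus A}^t)(0).$$

We may differentiate under the integrals, since $K_A^t\le1$ and $|\partial_tK_A^t|\le N\delta$. Grouping the terms as in (III.3) gives $U'\ge-68n\delta U$. The summands are centered, so $U(0)=1$. Therefore $U(1)\ge e^{-68n\delta}$.

Now let $A$ contain each $i$ independently with probability $p_i$. For $i\notin A$ draw $Z_i$ independently from $r_i^1/(1-p_i)$, and put $Y=-\sum_{i\notin A}Z_i$. Then

$$F(0)=\mathbb EG_A(Y),\qquad U(1)=\mathbb E\bar K_A(Y),$$

where $\bar K_A(y)=\inf_\theta\int e^{\langle\theta,z-y\rangle}G_A(z)\,dz$.

Choosing $\theta=-\frac12\nabla\log G_A(y)$ and using log-concavity, we get $\bar K_A(y)\le\sqrt{G_A(y)}\int\sqrt{G_A}$. If $z_0$ maximizes $G_A$, then $\sqrt{G_A(z)G_A(z_0)}\le G_A((z+z_0)/2)$, so $\int\sqrt{G_A}\le2^n\|G_A\|_\infty^{-1/2}$. Together with (II.2) and $\Gamma_A\preceq e^\delta\Sigma$, this gives

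$$G_A(y)\ge4^{-n}\|G_A\|_\infty\bar K_A(y)^2\ge\frac{(32\pi e)^{-n/2}e^{-n\delta/2}}{\sqrt{\det\Sigma}}\,\bar K_A(y)^2.$$

Take expectations and use $\mathbb E\bar K_A(Y)^2\ge U(1)^2$. □

**Step 3:** In this step $f_0$ and all the $g_i$ are even. Let $J$ be as in Lemma 2, and put $\Psi_A=(2eL)^n(\det\Gamma_A)^{-1/2}$. We first bound the total effect of perturbing the summands one at a time.

*Lemma 5:* Let $r_i\le2g_i$ be even probability densities. For every $A\supseteq J$ and every $y$,

$$\sum_{i\in A\setminus J}\big|(G_{A-i}*r_i)(y)-G_A(y)\big|\le16\,G_A(y)\log\frac{\Psi_A}{G_A(y)}.$$

PROOF. For $i\in A\setminus J$ define

$$q_i(z)=\frac{G_{A-i}(y-z)}{G_A(y)},\qquad k_i=\int q_i\log q_i\;g_i,\qquad c_i=\log q_i(0).$$

Each $q_i$ is positive and log-concave, and $\int q_ig_i=1$. We prove three estimates.

*(i) Entropy.* Let $J\subseteq A'\subseteq A$. The probability density

$$\frac{G_{A'}\big(y-\sum_{i\in A\setminus A'}z_i\big)}{G_A(y)}\prod_{i\in A\setminus A'}g_i(z_i)$$

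has marginals $q_ig_i$. Relative entropy with respect to a product is at least the sum of the marginal relative entropies. Hence $\sum_{i\in A\setminus A'}k_i\le\log(\|G_{A'}\|_\infty/G_A(y))$. Average over $A'=A_{\log2}$. Jensen's inequality, Theorem 1 and Lemma 2 give

$$\frac12\sum_{i\in A\setminus J}k_i\le\log\frac{\Psi_A}{G_A(y)}-n.\tag{III.4}$$

*(ii) Scaling.* Let $B\subseteq A\setminus J$ be nonempty, let $Z_i\sim g_i$ be independent, and put

$$\phi\big((s_i)_{i\in B}\big)=\mathbb EG_{A\setminus B}\Big(y-\sum_{i\in B}s_iZ_i\Big)\Big/G_A(y).$$

This function is smooth, and $\phi(1,\dots,1)=1$. The density $g$ of $\sum_BZ_i$ is even and log-concave, so $g(w/s)\le g(w)$ for $0<s\le1$. It follows that $\phi(s,\dots,s)\le s^{-n}$.

If only coordinate $i$ is changed from $1$ to $s$, the value of $\phi$ is

$$\int q_i(sz)g_i(z)\,dz\ge\int\Big(\frac{q_i(0)}{q_i}\Big)^{1-s}q_ig_i\ge e^{(1-s)(c_i-k_i)}.$$

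Differentiating both inequalities at $s=1$ gives $\sum_B(c_i-k_i)\le-\sum_B\partial_i\phi\le n$. Since $B$ is arbitrary,

$$\sum_{i\in A\setminus J}(c_i-k_i)_+\le n.\tag{III.5}$$

*(iii) One summand.* Drop the index $i$, and let $\bar q(z)=(q(z)+q(-z))/2$. Evenness and $|r-g|\le g$ imply

$$\Big|\int qr-1\Big|\le\int|\bar q-1|\,g=2\int(\bar q-1)_+\,g.$$

By log-concavity, $\sqrt{q(z)q(-z)}\le e^c$. Therefore

$$\bar q(z)\le e^c+\big(\sqrt{q(z)}-1\big)^2+\big(\sqrt{q(-z)}-1\big)^2.$$

Since $\int(\sqrt q-1)^2g\le k$, we obtain $|\int qr-1|\le4k+2(e^c-1)_+$. Also $|\int qr-1|\le1$, because $0\le r\le2g$. Using the first bound when $c\le1$ and the second when $c>1$,

$$\Big|\int qr-1\Big|\le4k+4c_+\le8k+4(c-k)_+.$$

Sum over $i$ and apply (III.4) and (III.5). □

*Lemma 6:* Let $\delta\le1/5$. Let $h_i$ be even probability densities with $e^{-2\delta}g_i\le h_i\le e^{2\delta}g_i$, and let $H=f_0*h_1*\dots*h_N$. Then $H(x)\le e^{Cn\delta}H(0)$ for all $x$.

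PROOF. Replacing $h_i$ by $g_i$ for $i\in J$ changes $H$ pointwise by a factor of at most $e^{4n\delta}$. We may therefore make this replacement.

Put $\eta=e^{2\delta}-1\le1/2$ and $r_i=g_i+(h_i-g_i)/\eta$. These are even probability densities with $r_i\le2g_i$. Moreover $h_i=e^{-T}g_i+(1-e^{-T})r_i$, where $T=-\log(1-\eta)\le\min(\log2,C\delta)$.

Run the deletion process of Lemma 2 from $A=[N]$. Let $Z_i\sim r_i$ be independent, put $R_t=\sum_{i\notin A_t}Z_i$, and define

$$w_y(t)=\mathbb EG_{A_t}(y-R_t).$$

Then $w_y(0)=G_{[N]}(y)$, $w_y(T)=H(y)$, and

$$w_y'(t)=\mathbb E\sum_{i\in A_t\setminus J}(G_{A_t-i}*r_i-G_{A_t})(y-R_t).$$

For $t\le T$, Lemma 2 gives $\mathbb E\Psi_{A_t}\le\Psi^*:=2^n\Psi_{[N]}$. Lemma 5 and the joint concavity of $(a,b)\mapsto a\log(b/a)$ now imply

$$|w_y'|\le16\,w_y\log(\Psi^*/w_y).$$

Thus the positive function $v_y=\log(\Psi^*/w_y)$ satisfies $|v_y'|\le16v_y$.

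The density $G_{[N]}$ is largest at zero, so $v_x(0)\ge v_0(0)$. By (II.2), $v_0(0)\le Cn$. Hence

$$\log\frac{H(x)}{H(0)}=v_0(T)-v_x(T)\le v_0(0)\big(e^{16T}-e^{-16T}\big)\le Cn\delta.\qquad\square$$

**Step 4:**

*Proof of Theorem 2:* First let $F=f_0*\dots*f_N$, with bounded supports and a Gaussian summand as above. Given $x$, apply Lemma 4 to the tilt of $F$ with mean $x$. Lemma 1(c) gives $\rho(F)\le Cn(1+\delta)$. This also proves $\beta(F)\le Cn\delta$ when $\delta\ge1/5$.

For $\delta\le1/5$ we pass to the sum and difference of two copies, a device used by Brascamp and Lieb [19]. Fix $m$. For $M=(M_1,\dots,M_N)$ put $M_0=m-\sum_{i\ge1}M_i$ and

$$h_i(z)=f_i(M_i+z)f_i(M_i-z),\qquad H_M=h_0*\dots*h_N.$$

A linear change of variables gives

$$F(m+x)F(m-x)=2^{nN}\int H_M(x)\,dM.\tag{III.6}$$

Here $h_0$ is a multiple of a centered Gaussian. If $g\le f_i\le e^\delta g$ with $g$ log-concave, then $h_i$ lies between the even log-concave function $g(M_i+z)g(M_i-z)$ and $e^{2\delta}$ times that function.

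If some $h_i$ has integral zero, then $H_M=0$. Otherwise we normalize and apply Lemma 6. In both cases $H_M(x)\le e^{Cn\delta}H_M(0)$. By (III.6), $F(m+x)F(m-x)\le e^{Cn\delta}F(m)^2$, and Lemma 1(d) gives $\beta(F)\le Cn\delta$.

It remains to remove the extra assumptions. The case $N=1$ is trivial. For $N\ge2$, restrict the $f_i$ to large balls, which does not increase $\rho$, and use monotone convergence. Then let $f_0$ tend to the unit mass at zero. The $f_i$ are bounded by Lemma 1(a), so $f_1*\dots*f_N$ is bounded and continuous, and the convergence is pointwise. □

*Corollary 1:* Let $F=f_1*\dots*f_N$ on $\mathbb R^n$.

(a) $\beta(F)$ is at most $C$ times the sum of the $\min(n,N)$ largest values of $\rho(f_i)$.

(b) If every $f_i$ is $\beta$-log-concave, then $\beta(F)\le Cn\log(n+1)\,\beta$.

PROOF. For (a), set aside the summands with the largest values and apply Theorem 2 to the others. Then use the subadditivity of $\beta$ under convolution [1, Section II]. For (b), use Lemma 1(b). □

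We do not know whether the logarithm in (b) can be removed. We also do not know whether $\rho(F)\le Cn\delta$ holds for small $\delta$.

## IV. Arbitrary Bounded Summands

We now assume nothing about the summands except that they are bounded. Their sum may be discrete, so some smoothing is necessary. The amount needed does not grow with $N$.

*Theorem 3:* Let $X_1,\dots,X_N$ be independent vectors in $\mathbb R^n$, each taking values in a set of diameter at most $\Delta$. Let $Z$ be an independent standard Gaussian vector, let $s>0$, and let $F$ be the density of $\sum_iX_i+sZ$. Then

$$\rho(F)\le5n\Delta^2/s^2.$$

Moreover, for every $x$, with $\theta$ determined by $\nabla\Lambda(\theta)=x$,

$$e^{-4n\Delta^2/s^2}\le F(x)\,e^{\langle\theta,x\rangle-\Lambda(\theta)}\sqrt{\det\big(2\pi\nabla^2\Lambda(\theta)\big)}\le e^{n\Delta^2/(2s^2)}.\tag{IV.7}$$

For $s\le\Delta/4$ the order of the first bound is optimal. Indeed, $X_i=\pm\Delta e_i/2$ with fair signs, $1\le i\le n$, gives $\beta(F)\ge n(\Delta^2/(8s^2)-\log2)$.

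The theorem contains the Shapley–Folkman–Starr bound, up to its constant. If $X_i$ is uniform on a finite set $S_i$, then $s^2\log F(x)\to-\frac12\operatorname{dist}(x,\sum S_i)^2$ as $s\to0$. By (II.1), every point of the convex hull of $\sum S_i$ is within $\sqrt{10n}\,\Delta$ of $\sum S_i$.

For the proof, rescale so that $s=1$ and the diameters are at most $\epsilon=\Delta/s$. Write $S=\sum X_i$, $\Sigma=\operatorname{Cov}S$ and $Q=I+\Sigma$.

The upper estimate combines the Fourier method for concentration functions (see, e.g., [20]) with the complex translation of McBryan and Spencer [21].

*Lemma 7:* If $\epsilon\le1$, then $\mathbb Ee^{-|S-x|^2/2}\le e^{n\epsilon^2/5}(\det Q)^{-1/2}$ for all $x$.

PROOF. Let $X_i'$ be independent copies and put $\tau=\frac12\sum_i\operatorname{Law}(X_i-X_i')$. This measure is supported in the ball of radius $\epsilon$, and $\int vv^Td\tau=\Sigma$. Define

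$$\chi(\xi)=\int(1-\cos\langle\xi,v\rangle)\,d\tau(v),\qquad W(t)=(2\pi)^{-n/2}\int e^{-|\xi|^2/2-t\chi(\xi)}\,d\xi.$$

Apply $|z|\le e^{(|z|^2-1)/2}$ to the characteristic function of each $X_i$. Fourier inversion then bounds the expectation in the lemma by $W(1)$.

Let $\mathbb E_t$ denote expectation under the density proportional to the integrand of $W(t)$. We have $W(0)=1$ and $-(\log W)'=\mathbb E_t\chi$.

Shift $\xi$ to $\xi+\mathrm ia$ in the integral defining $\mathbb E_te^{\mathrm i\langle\xi,v\rangle}$. The integrand is entire and has Gaussian decay in horizontal strips. Since $\operatorname{Re}\cos(b+\mathrm ic)\le\cos b+\cosh c-1$,

$$\mathbb E_t\cos\langle\xi,v\rangle\le\exp\Big(-\langle a,v\rangle+\frac{|a|^2}2+t\int(\cosh\langle a,w\rangle-1)\,d\tau(w)\Big).$$

For $|v|\le\epsilon$, take $a=Q_t^{-1}v$, where $Q_t=I+t\Sigma$. Put $\ell=\langle a,v\rangle\le\epsilon|a|\le1$. For $|u|\le1$ we have $\cosh u-1\le\frac{u^2}2(1+u^2/10)$, so the exponent is at most $-\frac\ell2(1-\epsilon^2|a|^2/10)$. Using $1-e^{-u}\ge u-u^2/2$ for $u\ge0$, we obtain

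$$1-\mathbb E_t\cos\langle\xi,v\rangle\ge\frac\ell2-\frac{\epsilon^2|a|^2}5.$$

Integration against $\tau$ gives

$$-(\log W)'\ge\tfrac12\operatorname{tr}(\Sigma Q_t^{-1})-\tfrac{\epsilon^2}5\operatorname{tr}(\Sigma Q_t^{-2}).$$

The integral of the right side over $[0,1]$ is $\frac12\log\det Q-\frac{\epsilon^2}5\operatorname{tr}(I-Q^{-1})$, and the last trace is at most $n$. □

For the lower estimate we reveal one summand and reweight the others to cancel it. Related reweightings appear in stochastic localization [22] and in the self-balancing walk [23]. Lower bounds near the mean for signed sums of unit vectors go back to Beck [24].

*Lemma 8:* If $\epsilon\le1$, then $\mathbb Ee^{-|S-\mathbb ES|^2/2}\ge e^{-3n\epsilon^2/2}(\det Q)^{-1/2}$.

PROOF. By approximation we may assume that the laws $\mu_i$ of the $X_i$ have finite support. The function

$$\Phi(Q)=\tfrac12\log\det Q+\tfrac32\epsilon^2\operatorname{tr}(I-Q^{-1})$$

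is concave and increasing on positive definite matrices. We construct a coupling $\pi$ of the $\mu_i$ such that

$$D\Big(\pi\,\Big\|\,\bigotimes\mu_i\Big)+\tfrac12\mathbb E_\pi|S-\mathbb ES|^2\le\Phi(Q).\tag{IV.8}$$

The lemma then follows from the Gibbs variational inequality.

We use induction on $N$, the case $N=0$ being trivial. Center the summands, so that their supports lie in the ball of radius $\epsilon$. Let $\Sigma_j=\operatorname{Cov}\mu_j$ and $P=Q-\Sigma_N$. For $z$ in the support of $\mu_N$ put $a=P^{-1}z$ and

$$\mu_j^z(dx)=(1-\langle a,x\rangle)\,\mu_j(dx),\qquad j<N.$$

These are probability measures, because $|\langle a,x\rangle|\le\epsilon^2\le1$. Their means are $-\Sigma_ja$, and their averages over $z\sim\mu_N$ are the $\mu_j$.

Let $\pi^z$ be the coupling of the $\mu_j^z$ given by induction, and let $\pi=\mu_N(dz)\pi^z$. This is a coupling of the $\mu_i$, under which $\mathbb E[S\mid X_N=z]=z-(P-I)a=a$. Put $Q^z=I+\sum_{j<N}\operatorname{Cov}\mu_j^z$. By the chain rules for relative entropy and variance, the left side of (IV.8) is at most

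$$\mathbb E_z\Phi(Q^z)+\mathbb E_z\Big[\frac{|a|^2}2+\sum_{j<N}D(\mu_j^z\|\mu_j)\Big].\tag{IV.9}$$

Since $\mathbb E_zQ^z\preceq P$, the first term is at most $\Phi(P)$. For $|u|\le1$ we have $(1-u)\log(1-u)+u\le u^2(1+|u|)/2$. The bracket in (IV.9) is therefore at most

$$\tfrac12(1+\epsilon|a|)\langle a,Pa\rangle\le\tfrac12\langle z,P^{-1}z\rangle+\tfrac12\epsilon^2|a|^2.$$

Put $B=P^{-1/2}\Sigma_NP^{-1/2}$ and $b=\operatorname{tr}(P^{-1}B)$. The last expression has expectation $\frac12\operatorname{tr}B+\frac12\epsilon^2b$.

Finally, $0\preceq B\preceq\epsilon^2P^{-1}\preceq I$. Hence $\operatorname{tr}B^2\le\epsilon^2b$ and $B(I+B)^{-1}\succeq B/2$, and so

$$\begin{aligned}\Phi(Q)-\Phi(P)&=\tfrac12\log\det(I+B)+\tfrac32\epsilon^2\operatorname{tr}\big(P^{-1}B(I+B)^{-1}\big)\\&\ge\tfrac12\operatorname{tr}B-\tfrac14\epsilon^2b+\tfrac34\epsilon^2b.\end{aligned}$$

Thus (IV.9) is at most $\Phi(Q)$, which completes the induction. □

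*Proof of Theorem 3:* We claim that for every $\epsilon$,

$$\sup_x\mathbb Ee^{-|S-x|^2/2}\le\frac{e^{n\epsilon^2/2}}{\sqrt{\det Q}},\qquad\mathbb Ee^{-|S-\mathbb ES|^2/2}\ge\frac{e^{-4n\epsilon^2}}{\sqrt{\det Q}}.\tag{IV.10}$$

Only $\epsilon>1$ remains. Put $p=\epsilon^{-2}$ and $d(t)=-\frac12\log\det(I+t\Sigma)$. Lemma 7, applied to $\sqrt p\,S$, bounds the logarithm of the supremum by

$$d(p)+n/5\le d(1)+n\log\epsilon+n/5\le d(1)+n\epsilon^2/2.$$

Next, $\zeta(t)=\log\mathbb Ee^{-t|S-\mathbb ES|^2/2}$ is convex. The two lemmas give $\zeta(p)\ge d(p)-3n/2$ and $\zeta(p/2)\le d(p)+\frac n2\log2+n/10$. Hence $\zeta(p)-\zeta(p/2)\ge-2n$, and convexity gives

$$\zeta(1)\ge\zeta(p)-2n\,\frac{1-p}{p/2}\ge d(1)-4n\epsilon^2.$$

This proves (IV.10).

Given $x$, apply (IV.10) to the tilt with mean $x$. The diameters are unchanged and $Q=\nabla^2\Lambda(\theta)$. We obtain (IV.7), together with $\|F^\theta\|_\infty\le e^{5n\epsilon^2}F^\theta(x)$. Lemma 1(c) finishes the proof. □

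## V. Margins for Aggregated Data

A vector with $N$ independent $\beta$-log-concave coordinates may be no better than $N\beta$-log-concave. Its linear features are much closer to log-concave.

*Corollary 2:* Let $\xi\in\mathbb R^N$ have independent coordinates with $\beta$-log-concave densities, and let $A$ be an $n\times N$ matrix of rank $n$. Then $A\xi$ has a $Cn\beta$-log-concave density.

PROOF. Let $a_i$ be the columns of $A$, and let $Z_i$ be independent standard Gaussian vectors. In dimension one $\rho=\beta$. By Lemma 1(a) and Prékopa's theorem, the density of $\xi_ia_i+\sigma Z_i$ therefore has $\rho\le\beta$. Theorem 2 applies to the sum of these vectors. As $\sigma\to0$ along a sequence, the densities of the sums converge almost everywhere to that of $A\xi$. Their lower limit is the required version. □

Consider now features $Y\in\mathbb R^n$ of one of two kinds:

- $Y=A\xi$ as in Corollary 2, in which case put $b=Cn\beta$;
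- $Y=\sum_iX_i+sZ$ as in Theorem 3, in which case put $b=5n\Delta^2/s^2$.

We allow the data to be selected, for instance by thresholds on linear scores.

*Corollary 3:* Let $K$ be a compact convex set with $\Pr(Y\in K)>0$, and let $\mu$ be the law of $Y$ given $Y\in K$. Suppose a classifier divides $K$ into measurable sets $K^+$ and $K^-$. For $0<\gamma\le\operatorname{diam}K$, let $B$ consist of the points at distance less than $\gamma$ from the opposite class. Then

$$\mu(B)\ge\alpha:=\frac{e^{-b}\gamma}{\operatorname{diam}K}\min\{\mu(K^+),\mu(K^-)\}.$$

In particular, the classifier has margin at least $\gamma$ on $m$ independent samples with probability at most $e^{-m\alpha}$.

PROOF. Restricting to $K$ preserves $b$-log-concavity. For a $b$-log-concave density on $K$, the displayed inequality is [1, Corollary 5]. All the samples avoid $B$ with probability at most $(1-\alpha)^m$. □

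Neither $N$ nor $\Pr(Y\in K)$ enters the bound. Without conditioning, the first model is covered by the isoperimetry of product measures [25]. The pointwise nature of Theorems 2 and 3 is what allows $K$ to lie arbitrarily far in the tails.

The exponential dependence on $n$ is necessary. Take $A=I$ and coordinates with density proportional to $e^{\beta|t|}$ on $[-1,1]$. As $K$ shrinks through thin cylinders to the main diagonal, the conditional density along the diagonal becomes proportional to $e^{n\beta|t|}$. The middle half of the diagonal then has mass at most $e^{-n\beta/2}$.
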